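# Variance Reduction Can Turn Saddles and Maxima into Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of SVRG vanishes at every critical point. We ask which of these points can attract the method and its continuous-time model, and show that strict saddles and maxima can, under i.i.d. sampling and with arbitrarily small stepsizes. Let $h$ be the stepsize, $m$ the epoch length and $L$ the smoothness constant. When $h^2mL^2$ exceeds an absolute constant, both dynamics can converge almost surely to a maximizer from every starting point. The same quantity bounds the strength of any such attraction. For the algorithm, attracting maxima appear once $hmL$ exceeds a constant, which includes the standard non-convex parameters. We also find the exact threshold for almost sure saddle avoidance, which tends to $hmL=\log(3/2)$ for small stepsizes.

## 1 Introduction

Let $f=\frac1N\sum_{i=1}^N f_i$ be a smooth non-convex finite sum on $\mathbb R^d$. Variance-reduced methods such as SVRG [6] reach approximate stationary points of $f$ with fewer gradient evaluations than Gradient Descent (GD) [1, 15]. These guarantees do not say what kind of stationary point is found.

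GD with a stepsize below $1/L$ avoids strict saddles from almost every starting point [8, 12]. Stochastic Gradient Descent (SGD) with decreasing stepsizes avoids them when its noise excites the unstable directions [13]. SGD can be caught where this noise vanishes [17, 18], but that requires special structure in the sample gradients.

Orvieto and Lucchi [11] modelled SVRG by a stochastic delay equation, VR-PGF, whose volatility vanishes whenever the current point equals the pivot. They proved linear convergence under the restricted secant inequality, which excludes saddles. In their equation, however, *every* critical point is a rest point with multiplicative noise, whatever the dataset. This raises the question we study: *can variance reduction make an unstable critical point attracting?*

We proceed as follows.

1. In Sec. 2 we recall the two dynamics and define *traps* and their *order*, which measures how unlikely escape is.
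2. In Sec. 3.1 we show that saddles and maxima can be traps for VR-PGF. We bound the order of any such trap, and our examples approach this bound for long epochs.
3. In Sec. 3.2 we give the same results for SVRG. We then find a robust attracting maximum at the standard non-convex parameters, and the exact threshold for saddle avoidance.
4. In Sec. 4 we explain why the effect needs non-commuting Hessians, and give an example on which the model diverges while the algorithm converges.

Thus SVRG inherits the saddle avoidance of GD only when a whole epoch has total stepsize at most $1/L$.

## 2 Models of variance reduction and their traps

We use the regularity hypothesis of [11], and assume $0<hL\le1$ throughout.

**(H)** Every $f_i$ is $L$-smooth and of class $\mathcal C^3$, and its third derivative is bounded.

**i) The algorithm.** An epoch starts at the pivot, $x_0=\tilde x$, and performs the steps
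$$x_{k+1}=x_k-h\big(\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\tilde x)+\nabla f(\tilde x)\big),\tag{SVRG}$$
with i.i.d. uniform indices $i_k$. The next pivot is $\tilde x^+=x_\ell$. In *Option I*, $\ell=m$. In *Option II*, $\ell$ is uniform on $\{1,\dots,m\}$ and independent of everything else. We call the index sequence of an epoch a *word*.

**ii) The model.** Put $T=mh$ and $g_i=\nabla f_i-\nabla f$. An epoch starts at $X(0)=\tilde x$ and follows
$$dX=-\nabla f(X)\,dt-\sqrt{h/N}\sum_{i=1}^N\big(g_i(X)-g_i(\tilde x)\big)\,dB_i,\tag{VR-PGF}$$
where the $B_i$ are independent scalar Brownian motions. It lasts for time $\ell=T$ (Option I) or an independent uniform time $\ell\in[0,T]$ (Option II). This equation has Lipschitz coefficients and the same generator as that of [11] with constant stepsize and unit batch size. The two therefore have the same law.

In both cases the *trajectory* is the concatenation of the epochs, and $\tilde x_j$ denotes the $j$-th pivot. All results hold for both options. A central role is played by
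$$\theta:=h^2mL^2=hTL^2 .$$

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. This includes non-degenerate maxima.

**Definition.** A critical point $x^\star$ is a *trap of order* $\alpha>0$ if there are $C,R_0>0$ such that, for all $0<R\le R_0$ and all starting points $x_0$,
$$\mathbb P\big(\text{the trajectory stays within distance }R\text{ of }x^\star\text{ and converges to a critical point}\big)\ \ge\ 1-C\left(\frac{\|x_0-x^\star\|}{R}\right)^{\alpha}.$$

**On the definition.** Critical points near a strict saddle are strict saddles. So if a strict saddle is a trap, the probability of converging to a strict saddle tends to one as $x_0\to x^\star$, from any direction. Random initialization does not prevent this.

**On interpolation.** Neither dynamics changes if we add to the $f_i$ linear terms that sum to zero. Our examples therefore do not rely on the sample gradients vanishing anywhere.

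## 3 Traps in continuous and discrete time

### 3.1 Continuous-time analysis

Our first result takes an arbitrary landscape $F$, rescales it and adds flat directions. One fixed splitting into components then makes all its well-conditioned critical points attracting, regardless of their index.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $p\in[\frac12,1)$, $\kappa\ge1$, $n\geq1$ and*
$$\theta\ge C_0\log\frac{2\kappa}{1-p}.$$
*Then there are $\epsilon>0$ and quadratic forms $Q_1,\dots,Q_{272}$ on $\mathbb R^n\times\mathbb R^{15n}$, summing to zero, such that for every $1$-smooth $F\in\mathcal C^3(\mathbb R^n)$ with bounded third derivative the components*
$$f_i(u,w)=\epsilon F(u)+Q_i(u,w)$$
*satisfy* **(H)** *and the following holds. If $\nabla F(u^\star)=0$ and all eigenvalues of $\nabla^2F(u^\star)$ have modulus at least $1/\kappa$, then every point $(u^\star,w)$ is a trap of order $p$ for VR-PGF. If $F$ is also quadratic, VR-PGF converges almost surely to such a point from every starting point.*

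*Proof.* The energy function is $V=\sum_q|\langle q,u-u^\star\rangle|^p$, where $q$ runs over an orthonormal eigenbasis of $\nabla^2F(u^\star)$. See App. B. ∎

**Example.** For $F(u)=-\|u\|^2/2$, the objective is concave and the dynamics converges almost surely to a global *maximizer*. For $F(u)=\sum_l\cos u_l$, the objective is bounded and every critical point is a trap.

**Removing the flat directions.** The model of [11] allows a time-dependent batch size $b$, which divides the covariance by $b$. With this freedom the saddle can be made non-degenerate.

**Corollary 1.** *In Theorem 1, add $\|w\|^2/(8T)$ to each $f_i$. Prolong each epoch by time $T\lceil\theta\rceil$, keeping the pivot and using batch size $b$ during the extra time. For $b$ large enough, the non-degenerate critical point $(u^\star,0)$ is a trap of order $p$.*

The proof is in App. B.4. The next result shows that the order cannot exceed one, and that $\theta$ is the right scale for traps of constant order.

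**Theorem 2.** *Assume* **(H)**. *If a strict saddle is a trap of order $\alpha$ for VR-PGF, then $\alpha\le\min\{1,3\theta\}$.*

*Proof.* We compare the first two moments of the most unstable coordinate, using a Volterra inequality for the distance to the pivot. See App. C. ∎

**Previous literature (stabilization by noise).** Stabilization by multiplicative noise, and its analysis through energies $|x|^p$ with $p<1$, are classical [7]. Ziyin et al. [17, 18] showed that it occurs for SGD. The bound $\alpha\le1$ is the analogue of their observation that saddles are never stable in the first moment [17]. Their mechanism already works in one dimension, where it is impossible for SVRG (Sec. 4.1).

### 3.2 Discrete-time analysis and the exact avoidance threshold

**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold for SVRG, with the same components and the same conditions on $\theta$. In Corollary 1 the extra time is $m\lceil\theta\rceil$ steps.*

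*Proof.* Apps. B and C treat both dynamics. ∎

The standard non-convex parameters are $h\asymp1/(LN^{2/3})$ and $m\asymp N$ [15]. They give $\theta\asymp N^{-1/3}$, which is outside the range of Theorem 1. They also give $hmL\asymp N^{1/3}$, and for the algorithm this is enough.

**Theorem 4.** *There are absolute constants $c,C_1>0$ such that, whenever $hmL\ge C_1$, there are six $L$-smooth quadratics on $\mathbb R^2$ with mean $f(x)=-\frac a2\|x\|^2$, $a=cL/2$, for which:*

1. *From every starting point, SVRG reaches the maximizer $0$ after finitely many epochs, almost surely.*
2. *In any sum of six components satisfying* **(H)**, *a critical point at which the component Hessians are close enough to those of these quadratics is a trap for SVRG.*

*Proof.* We find two words whose epoch matrices have product zero. See App. D. ∎

Part 2 is local, so $f$ can be made coercive by modifying it away from the origin. Duplicating the components allows any $N$ divisible by six. Hence, for large $N$, a non-degenerate local maximum can attract SVRG at the parameters of [15].

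Short epochs, on the other hand, are safe.

**Theorem 5.** *Let $\Phi=(3-hL)(1-hL)^{m-1}$.*

1. *If $\Phi>2$ and* **(H)** *holds, then for every sequence of words the starting points from which SVRG converges to a strict saddle form a Lebesgue null set.*
2. *If $\Phi<2$, there is a sum on $\mathbb R^2$, bounded below and satisfying* **(H)**, *for which SVRG converges to a strict saddle with positive probability from every point of a non-empty open set.*

*Proof.* For part 1, an indefinite quadratic energy separates pairs of trajectories. For part 2, one epoch collapses an open set onto a stable manifold. See App. E. ∎

For $m=1$, the condition $\Phi>2$ is the condition $hL<1$ for GD [8, 12]. As $hL\to0$, the threshold tends to $hmL=\log(3/2)$.

| Regime | Strict saddles | Dynamics | Thm. |
|---|---|---|---|
| $\Phi>2$ | avoided from almost every point | SVRG | 5 |
| $\Phi<2$ | avoidance can fail | SVRG | 5 |
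| $hmL\ge C_1$ | robust traps exist | SVRG | 4 |
| any $\theta$ | traps have order at most $\min\{1,3\theta\}$ | both | 2, 3 |
| $\theta\ge C_0\log4$ | traps of order $1-2e^{-\theta/C_0}$ exist | both | 1, 3 |

*Table 1: Summary of the results.*

**Literature comparison (algorithms).** Ge et al. [4] obtain second-order guarantees for SVRG by adding perturbations. Recent avoidance results that need no exciting noise include those for randomized coordinate descent [3], for non-autonomous iterations [9], and the pathwise framework of [14]. Part 1 of Theorem 5 uses the covering argument of [8, 12] and a two-point comparison in the spirit of [4, 5]. Its contribution is the exact constant. We know of no earlier example of an attracting strict saddle for SVRG with i.i.d. sampling, or for VR-PGF.

## 4 Insights provided by the two dynamics

### 4.1 An epoch as one step with a random learning rate

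In Theorem 1, a linearized epoch multiplies a coordinate of curvature $\lambda$ by $1-\lambda S$, where $S$ is a random effective learning rate. Its mean is of order $T$, while its standard deviation exceeds $T$ by a factor exponential in $\theta$. Informally,
$$\mathbb E\log|1-\lambda S|\approx-\lambda\,\mathbb ES-\tfrac12\lambda^2\,\mathbb ES^2 ,$$
and the second term, which ignores the sign of $\lambda$, dominates. Contraction for $\lambda<0$ requires $S$ to take negative values. This cannot happen when the Hessians commute.

**Proposition 1.** *Assume* **(H)**. *If the matrices $\nabla^2f_i(x^\star)$ share an eigenvector $v$ and $\nabla^2f(x^\star)v=-av$ with $a>0$, then $x^\star$ is not a trap for either dynamics. In particular, no strict saddle is a trap when $d=1$.*

*Proof.* Take $x^\star=0$. The linearized dynamics started at $v$ stays on the line $\mathbb Rv$. For SVRG, the scalar displacement from the pivot satisfies
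$$y_{k+1}=(1-h\lambda_{i_k})y_k+ha\tilde x,\qquad y_0=0,$$
where $\lambda_i\le L\le1/h$. So it is positive for $k\geq1$ when $\tilde x>0$. For VR-PGF, the displacement solves a scalar linear equation with forcing $a\tilde x$, and is positive by variation of constants. The pivots are thus products of i.i.d. factors larger than one, and the trajectory tends to infinity almost surely. By Lemma 3 in App. A, this is impossible at a trap. ∎

### 4.2 What the Gaussian model misses

The rates of [11] are bounds in expectation, for which the mean and covariance of the noise suffice. These two moments do not determine where the dynamics converges.

**Proposition 2.** *On the quadratics of Theorem 4, the pivots of VR-PGF tend to infinity almost surely from every $x_0\ne0$.*

*Proof.* For these quadratics the noise covariance is isotropic (App. D), so in law
$$dX=aX\,dt+\sigma\|X-\tilde x\|\,dB,$$
with a constant $\sigma$ and a planar Brownian motion $B$. For $\eta>0$, the function $\log(\|z\|^2+\eta)$ is subharmonic on $\mathbb R^2$ and has bounded gradient. Its value at $z=e^{-at}X(t)$ is therefore a submartingale. Letting $\eta\downarrow0$ gives
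$$\mathbb E\log(\|\tilde x^+\|/\|\tilde x\|)\ge a\,\mathbb E\ell>0.$$
By scale and rotation invariance these increments are i.i.d., and the law of large numbers applies. ∎

On this example, therefore, the model diverges with probability one and the algorithm stops at the maximizer with probability one.

## 5 Conclusion

Variance reduction can stabilize saddles and maxima. For the algorithm, traps appear at the scale $hmL\asymp1$. For both dynamics, traps of constant order appear at the scale $h^2mL^2\asymp1$.

These are worst-case results, and the constants $C_0,C_1$ are large and not optimized. The curvature $\epsilon$ in Theorem 1 is much smaller than $L$, and at the standard parameters every trapping saddle has small order, by Theorem 2. We leave two questions about VR-PGF open: whether a strict saddle can be a trap when $\theta$ is small, and whether a non-degenerate one can be a trap with constant batch size.

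# Appendix

## A Supporting lemmas

This section applies to both dynamics under **(H)**, and $X$ denotes either trajectory. We translate the critical point to $0$ and put $H=\nabla^2f(0)$. The *linearized trajectory* $\bar X$ uses the same randomness on the components $\frac12\langle x,\nabla^2f_i(0)x\rangle$. One linearized epoch maps $\tilde x$ to $M\tilde x$, for a random *epoch matrix* $M$.

**Lemma 1.** *There is $K$ such that, over one epoch with pivot $\tilde x$,*
$$\mathbb E\sup\|X-\tilde x\|\le K\|\nabla f(\tilde x)\|,\qquad \mathbb E\sup\|X-\bar X\|\le K\|\tilde x\|^2 .$$

*Proof.* The coefficients of VR-PGF are bounded by $\|\nabla f(\tilde x)\|+C\|X-\tilde x\|$. The Burkholder–Davis–Gundy and Grönwall inequalities give the first bound, even in $L^4$. In particular, $\mathbb E\sup\|X\|^4\le C\|\tilde x\|^4$.

By **(H)**, the coefficients differ from their linearizations by at most $C(\|X\|^2+\|\tilde x\|^2)$. The same two inequalities, applied to $X-\bar X$ in $L^2$, give the second bound. For SVRG, both bounds follow pathwise by induction on the step. ∎

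**Lemma 2.** *Let $\Pi$ be an orthogonal projector. Assume that either $\Pi=I$, or $f=f\circ\Pi$ and each $f_i-f$ is a quadratic polynomial. Let $p,\rho\in(0,1)$, and let $V$ be a subadditive function with*
$$c_1\|\Pi x\|^p\le V(x)\le c_2\|\Pi x\|^p,\qquad \mathbb EV(Mx)\le\rho V(x)$$
*for all $x$, where $c_1,c_2>0$. Then $0$ is a trap of order $p$. If all $f_i$ are quadratic, the trajectory converges almost surely to a point of $\ker\Pi$ from every starting point.*

*Proof.* The dynamics and its linearization commute with translations by $\ker\Pi$. Applying Lemma 1 at $\Pi\tilde x$ gives $\mathbb E\|\tilde x^+-M\tilde x\|\le K\|\Pi\tilde x\|^2$. By subadditivity and Jensen's inequality, there are $\rho'<1$ and $R_0>0$ such that
$$\mathbb EV(\tilde x^+)\le\rho V(\tilde x)+c_2K^p\|\Pi\tilde x\|^{2p}\le\rho'V(\tilde x)\qquad\text{for }\|\tilde x\|\le R_0 .$$
Let $J$ be the first $j$ with $\|\tilde x_j\|>R_0$. Then $\mathbb E[V(\tilde x_j);\,j<J]\le\rho'^jV(x_0)$.

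Let $\Delta_j$ be the largest distance from the pivot during epoch $j$, and put $\Delta=\|x_0\|+\sum_{j<J}\Delta_j$. Since $\|\nabla f(x)\|\le L\|\Pi x\|$, Lemma 1 gives
$$\mathbb E\Delta^p\le\|x_0\|^p+\frac{(KL)^p}{c_1}\sum_{j\geq0}\rho'^jV(x_0)\le C\|x_0\|^p.$$
Hence $\mathbb P(\Delta>R)\le C(\|x_0\|/R)^p$.

On the event $\Delta\le R\le R_0$ we have $J=\infty$, and the trajectory stays in the ball of radius $R$ and is Cauchy. Almost surely on this event $V(\tilde x_j)\to0$, so the limit lies in $\ker\Pi$ and is critical. For quadratics there is no remainder term, so we may take $R_0=\infty$, and $\Delta<\infty$ almost surely. ∎

**Lemma 3.** *If $0$ is a trap of order $\alpha$ and $\bar X$ starts at a unit vector $v$, then $\mathbb P(\|\bar X(t)\|>A)\le CA^{-\alpha}$ for all times $t$ and all $A>0$.*

*Proof.* Start $X$ at $rv$ and take $R=Ar$. For small $r$, the definition gives $\mathbb P(\|X(t)\|/r>A)\le CA^{-\alpha}$. By Lemma 1 and induction on the epochs, $X(t)/r\to\bar X(t)$ in probability as $r\to0$. The bound passes to the limit because $\{\|x\|>A\}$ is open. ∎

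## B Proof of Theorem 1 and Corollary 1 for both dynamics

### B.1 Construction

Consider the $256$ fourfold tensor products of the matrices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
They are orthogonal matrices, pairwise orthogonal for the Frobenius product, and each is symmetric or skew. The symmetric ones therefore form an orthogonal basis of the $136$-dimensional space of symmetric $16\times16$ matrices.

Let $A^{(1)},\dots,A^{(272)}$ be these symmetric matrices and their negatives, and let $A$ be uniform among them. Then $\mathbb EA=0$ and $A^2=I$. Parseval's identity, applied to $\frac12(yz^\top+zy^\top)$, gives
$$\mathbb E\langle y,Az\rangle^2=\tfrac1{17}\big(\|y\|^2\|z\|^2+\langle y,z\rangle^2\big).\tag{1}$$

Write $x=(u,w)$ as a $16\times n$ matrix with first row $u^\top$, and let $e$ be the first basis vector of $\mathbb R^{16}$. Set
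$$Q_i(x)=\tfrac L{16}\operatorname{Tr}(x^\top A^{(i)}x),\qquad s=\tfrac{hL}8,\qquad\vartheta=ms^2=\tfrac\theta{64},\qquad\epsilon=\frac{e^{-0.85\vartheta}}T .$$
Taking $C_0$ large ensures $\vartheta\ge2$. Since $TL\ge\theta$, we have $1/T\le L/64$. Each $Q_i$ is $L/8$-smooth, so **(H)** holds, also after the modification in Corollary 1.

### B.2 Moments of the effective learning rate

**Lemma 4.** *Let $0<s\le1/8$ and $\vartheta=ms^2\ge1$. Let $\Gamma$ be symmetric, with $\|\Gamma\|\le1/(4m)$ and $\Gamma e=\nu e$. For i.i.d. copies $A_k$ of $A$, put*
$$z_0=0,\qquad z_{k+1}=(I-\Gamma-sA_k)z_k+e,\qquad Z=\langle e,z_\ell\rangle .$$
*Then, for an absolute constant $c_0>0$,*
$$|\mathbb EZ|\le2m,\qquad \mathbb EZ^2\ge c_0m^2e^{0.9\vartheta},\qquad \mathbb EZ^4\le3m^4e^{2.5\vartheta}.$$

*Proof.* Put $\gamma=(1-\frac1{4m})^2$, so that $\gamma^m\ge\frac12$.

*First moment.* We have $\mathbb Ez_k=\mu_ke$ with $\mu_k=\sum_{j<k}(1-\nu)^j$. Hence $k\gamma^{k/2}\le\mu_k\le2k$ for $k\le m$.

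*Fourth moment.* By (1) and $A^2=I$,
$$\mathbb E\|(I-sA)z\|^4=\big((1+s^2)^2+\tfrac8{17}s^2\big)\|z\|^4\le e^{2.5s^2}\|z\|^4.$$
Minkowski's inequality gives $\|z_{k+1}\|_{L^4}\le(1+\frac1{4m})e^{5s^2/8}\|z_k\|_{L^4}+1$. Therefore
$$\|z_k\|_{L^4}\le m\,e^{1/4}e^{5\vartheta/8}\qquad(k\le m).\tag{2}$$

*Second moment.* Let $v_k=\mathbb E\|z_k\|^2$. Since $(1-\nu)\mu_k\ge0$,
$$v_{k+1}=\mathbb E\|(I-\Gamma)z_k+e\|^2+s^2v_k\ge\gamma(1+s^2)v_k.$$
Together with $v_i\ge\mu_i^2$, this gives $v_k\ge\gamma^ki^2(1+s^2)^{k-i}$ for $i\le k\le m$. By (1),
$$\operatorname{Var}\langle e,z_{k+1}\rangle\ge\gamma\operatorname{Var}\langle e,z_k\rangle+s^2v_k/17.$$
Summing from $i$ to $k-1$ yields
$$\operatorname{Var}\langle e,z_k\rangle\ge\frac{i^2}{34}\big((1+s^2)^{k-i}-1\big).$$
Since $m\ge64$, the choice $i=\lceil m/50\rceil$ satisfies $i\le0.04m$. Also $\log(1+s^2)\ge0.99s^2$. So for $k\ge0.96m$ the bracket is at least $\frac12e^{0.9\vartheta}$. Finally, $\mathbb P(\ell\ge0.96m)\ge1/25$ under both options. ∎

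### B.3 Contraction of the energy

Translate $(u^\star,w)$ to $0$. Let $q$ be a unit eigenvector of $\nabla^2F(u^\star)$ with eigenvalue $\lambda$, and put $\nu=h\epsilon\lambda$ and $\Gamma=\nu ee^\top$. In linearized SVRG, the vector $y_k=(x_k-\tilde x)q\in\mathbb R^{16}$ satisfies
$$y_{k+1}=(I-\Gamma-sA_k)y_k-\Gamma\tilde xq .\tag{3}$$
Thus $y_k=-\nu\langle q,\tilde u\rangle z_k$, and one epoch multiplies $\langle q,u\rangle$ by $1-\nu Z$.

For $p\in[\frac12,1)$ and all real $z$,
$$|1+z|^p\le1+pz-\tfrac{1-p}9z^2+17z^4.$$
For $|z|\le\frac12$ this follows from Taylor's theorem. For $|z|>\frac12$, use $|1+z|^p\le1+|z|$ and $2|z|+z^2/9\le17z^4$.

Put $t=|\nu|m$, so that $e^{-0.85\vartheta}/\kappa\le t\le e^{-0.85\vartheta}\le\frac14$. By Lemma 4,
$$\begin{aligned}\mathbb E|1-\nu Z|^p&\le1+2t-\tfrac{c_0(1-p)}9t^2e^{0.9\vartheta}+51t^4e^{2.5\vartheta}\\&\le1+t\Big(53-\tfrac{c_0(1-p)}{9\kappa}e^{0.05\vartheta}\Big)\ \le\ 1-te^{0.04\vartheta},\end{aligned}\tag{4}$$
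where the last step holds if $C_0$ is large enough.

For VR-PGF, the analogue of (3) is
$$dy=-\epsilon\lambda\,ee^\top(y+\tilde xq)\,dt-\tfrac L8\sqrt{h/N}\sum_iA^{(i)}y\,dB_i.$$
Run (3) with $m'$ steps, $s^2=\vartheta/m'$ and $\nu=\epsilon\lambda T/m'$, and let $m'\to\infty$. The one-step means and covariances, divided by $T/m'$, equal the drift and covariance of this equation. The jumps tend to zero locally uniformly. By the diffusion approximation theorem for Markov chains [16, Sec. 11.2], the paths converge in law. The values of $t$ and $\vartheta$ do not depend on $m'$, so Fatou's lemma gives (4) for the multiplier of VR-PGF as well.

Lemma 2, with $\Pi(u,w)=(u,0)$ and $V=\sum_q|\langle q,u\rangle|^p$, now proves Theorem 1 for both dynamics. ∎

### B.4 Proof of Corollary 1

Fix $q$ as above and write $xq=(\xi,\zeta)\in\mathbb R\times\mathbb R^{15}$. The original part of the epoch obeys (3) with
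$$\Gamma=\nu ee^\top+\tfrac1{4m}(I-ee^\top).$$
Let $M'$ be its action on $xq$. Lemma 4 still applies, so $\mathbb E|M'_{11}|^p\le1-te^{0.04\vartheta}$. The bound (2) holds with any unit vector as the forcing term, which gives $\mathbb E\|M'z\|\le e^\vartheta\|z\|$ for every $z$. Both bounds pass to VR-PGF as in App. B.3.

First take $b=\infty$, so that the extra time is noiseless. It multiplies $|\xi|$ by at most $e^{t\lceil\theta\rceil}$ and $\|\zeta\|$ by at most $e^{-\theta/4}=e^{-16\vartheta}$. For large $C_0$,
$$e^{t\lceil\theta\rceil}\le2,\qquad e^{t\lceil\theta\rceil}(1-te^{0.04\vartheta})\le1-2t .$$
Let $V_q=|\xi|^p+e^{2\vartheta}\|\zeta\|^p$. By subadditivity and $p\ge\frac12$,
$$\mathbb EV_q(Mx)\le(1-2t+e^{-5\vartheta})|\xi|^p+(2e^\vartheta+e^{-5\vartheta})\|\zeta\|^p\le(1-t)V_q(x).$$

The energy $V=\sum_qV_q$ is comparable to $\|x\|^p$. As $b\to\infty$, the epoch matrix converges in $L^1$ to the one just studied, by Grönwall's inequality. So $V$ still contracts for large finite $b$. The proofs of Lemmas 1 and 2 apply unchanged to the prolonged epochs, and Lemma 2 with $\Pi=I$ concludes. ∎

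## C Proof of Theorem 2 for both dynamics

Let $-a<0$ be the least eigenvalue of $H$, and start $\bar X$ at a corresponding unit eigenvector $v$. The mean of $\langle v,\bar X\rangle$ grows exponentially. If $\alpha>1$, Lemma 3 would bound $\mathbb E\|\bar X(t)\|$ uniformly in $t$. Hence $\alpha\le1$.

Now assume $\theta<1/3$ and fix $\beta>\theta/(1-2\theta)$, so that $\theta(2+1/\beta)<1$. It suffices to show $\alpha\le\beta$. We condition on the epoch lengths. All moment bounds below are uniform in them.

**Continuous time.** Let $\xi=\xi(t)\le T$ be the age of the pivot, and put $Y(t)=\bar X(t)-\bar X(t-\xi)$. Then $d\bar X=-H\bar X\,dt+d\mathcal N$, where $\mathcal N$ is a martingale whose total quadratic variation grows at rate at most $hL^2\|Y\|^2$. By variation of constants,
$$Y(t)=(e^{at}-e^{a(t-\xi)})v+\int_0^tG(t-r)\,d\mathcal N(r),\qquad G(w)=e^{-Hw}-\mathbf 1_{w>\xi}\,e^{-H(w-\xi)} .$$

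We always have $\|G(w)\|\le e^{aw}$. For $w>T$ we bound $G$ on each eigenspace of $H$.

- A non-positive eigenvalue contributes at most $e^{aw}\min\{1,aT\}$.
- A positive eigenvalue $\lambda$ contributes $z^{1-\xi/w}-z$, with $z=e^{-\lambda w}\in(0,1)$. By the weighted AM–GM inequality this is at most $\xi/w$.

Thus $e^{-2aw}\|G(w)\|^2\le T^2/w^2+aT$ for $w>T$, and
$$\int_0^\infty e^{-(2+\beta)aw}\|G(w)\|^2dw\le T(2+1/\beta).$$
The locally bounded function $\phi(t)=e^{-(2+\beta)at}\,\mathbb E\|Y(t)\|^2$ therefore satisfies, by Itô's isometry,
$$\phi(t)\le1+\theta(2+1/\beta)\sup_{r\le t}\phi(r).$$
So $\phi$ is bounded.

It follows that $W=e^{-at}\langle v,\bar X(t)\rangle$ has mean one and
$$\mathbb EW^2\le1+hL^2\int_0^te^{\beta ar}\phi(r)\,dr\le C'e^{\beta at}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(W>\frac12)\ge1/(4\,\mathbb EW^2)$. Lemma 3 then gives
$$e^{-\beta at}/(4C')\le C(e^{at}/2)^{-\alpha}\qquad\text{for all }t.$$
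Hence $\alpha\le\beta$.

**Discrete time.** Put $\varrho=1+ha$. The eigenvalues of $I-hH$ lie in $(0,\varrho]$, and the pivot has age $\xi\le m-1$. The noise of step $k$ has second moment at most $h^2L^2\,\mathbb E\|Y_k\|^2$. It enters $Y_n$ through
$$G(w)=(I-hH)^w-\mathbf 1_{w\ge\xi}(I-hH)^{w-\xi},\qquad w=n-1-k.$$
The same eigenvalue bounds show that $\varrho^{-2w}\|G(w)\|^2$ is at most $1$ for $w<m$, and at most $(m-1)^2/w^2+m\log\varrho$ for $w\ge m$. Hence
$$\sum_{w\geq0}\varrho^{-(2+\beta)w}\|G(w)\|^2\le m(2+1/\beta).$$
As before, $\varrho^{-(2+\beta)n}\,\mathbb E\|Y_n\|^2$ is bounded, and $W=\varrho^{-n}\langle v,\bar X_n\rangle$ has mean one and $\mathbb EW^2\le C'\varrho^{\beta n}$. The same comparison with Lemma 3 gives $\alpha\le\beta$. ∎

## D Proof of Theorem 4

The construction rests on the classical fact that products of positive definite matrices can reverse a direction [2].

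**Components.** Let $u_\phi=(\cos\phi,\sin\phi)^\top$ and $R_\phi=2u_\phi u_\phi^\top-I$. For $\delta\in[0,L/2]$ and $a=cL/2$ with $c\le\frac12$, define
$$f_\phi(x)=-\tfrac a2\|x\|^2-\tfrac\delta2\langle x,R_\phi x\rangle,\qquad \phi\in\{0,\tfrac\pi3,\tfrac{2\pi}3\}\ \text{ or }\ \phi\in\psi+\{0,\tfrac\pi3,\tfrac{2\pi}3\}.$$
We choose $c$, $\delta$ and $\psi$ below. In each triple, the vectors $R_\phi y$ have length $\|y\|$ and mutual angles $2\pi/3$. They therefore have mean zero and covariance $\frac12\|y\|^2I$. This gives the stated $f$ and the isotropy used in Proposition 2.

Within an epoch, $x_k=(I+Y_k)\tilde x$, where
$$Y_0=0,\qquad Y_{k+1}=U_{\phi_k}Y_k+haI,\qquad U_\phi=(1+ha)I+h\delta R_\phi .$$

**A word with negative determinant.** Put $s=hL/2$ and $n=\lceil4/s\rceil$, so that $ha=cs$ and $ns\le4.5$. Take the word made of $m-2n$ copies of $0$, then $n$ copies of $\pi/3$, then $n$ copies of $2\pi/3$. Let $M=I+Y_m$.

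Consider first $\delta=L/2$. Then $U_\phi$ has eigenvalues $g_\pm=1+cs\pm s$. After the first block, $Y=\operatorname{diag}(G,\eta)$ with
$$G\ge cs(m-2n)\ge c(hmL/2-9),\qquad 0\le\eta\le\frac{cs}{1-g_-}\le2c .$$
A product of at most $2n$ matrices $U_\phi$ has norm at most $g_+^{2n}\le e^{14}$. So, with $P=U_{2\pi/3}^nU_{\pi/3}^n$,
$$M=I+\Xi+G\,Pe_1e_1^\top,\qquad\|\Xi\|\le e^{14}(2c+2ncs)\le11e^{14}c .$$

We have $U_\phi^n=g_+^n\big(u_\phi u_\phi^\top+r(I-u_\phi u_\phi^\top)\big)$, where $r=(g_-/g_+)^n\le e^{-sn}<1/50$. Also
$$\langle e_1,u_{2\pi/3}\rangle\langle u_{2\pi/3},u_{\pi/3}\rangle\langle u_{\pi/3},e_1\rangle=-\tfrac18.$$
Hence $P_{11}\le g_+^{2n}(-\frac18+2r+r^2)\le-\frac1{12}$.

Fix $c$ so small that $\|\Xi\|\le e^{-14}/48$. Then $e_1^\top(I+\Xi)^{-1}Pe_1\le-1/24$, and
$$\det M=\det(I+\Xi)\,\big(1+G\,e_1^\top(I+\Xi)^{-1}Pe_1\big)<0$$
as soon as $G>24$. This holds for $hmL\ge C_1$ with an absolute constant $C_1$.

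**Part 1.** At $\delta=0$ we have $M=(1+ha)^mI$. By continuity, $\det M=0$ for some $\delta\in(0,L/2)$, which we fix. Choose a rotation $O$ with $\operatorname{range}M\subseteq O\ker M$, and let $\psi$ be its angle. The word shifted by $\psi$ has epoch matrix $OMO^\top$, and
$$(OMO^\top)M=0.$$
Each disjoint pair of consecutive epochs uses these two words with probability at least $(m6^m)^{-2}$, independently of the other pairs. Almost surely some pair does, and from then on SVRG stays at $0$.

**Part 2.** Let $M_1,M_2$ be independent random epoch matrices. They take finitely many values, so
$$\mathbb E\|M_2M_1\|^p\to\mathbb P(M_2M_1\ne0)<1\qquad\text{as }p\downarrow0.$$
Fix $p,\rho\in(0,1)$ with $\mathbb E\|M_2M_1\|^p<\rho^2$. This inequality persists under small changes of the component Hessians. The function
$$V(x)=\|x\|^p+\rho^{-1}\,\mathbb E\|M_1x\|^p$$
is subadditive and comparable to $\|x\|^p$. It satisfies
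$$\mathbb EV(M_1x)\le\mathbb E\|M_1x\|^p+\rho\|x\|^p=\rho V(x).$$
Lemma 2 with $\Pi=I$ concludes. ∎

**Remark.** Part 1 uses only that two words have positive probability. It therefore holds for any batch size sampled with replacement. With geometrically distributed epoch lengths, it holds for every $h\le1/L$. It also holds for SARAH [10], whose epoch matrices on these quadratics are the transposes of those of SVRG, with the samples in reverse order.

## E Proof of Theorem 5

Put $\tau=hL$.

### E.1 Avoidance when $\Phi>2$

The hypothesis gives $\tau<1$ and $(1-\tau)^{m-1}>2/3$. Hence $(1+\tau)^{m-1}<3/2$ and $\tau(m-1)<\log(3/2)$. In particular, $m\tau\le1$.

**Preimages of null sets.** Let $\Psi:\tilde x\mapsto\tilde x^+$ be the map of a word of length $\ell\le m$. Run the word from two distinct pivots, and let $d_k$ be the distance between the $k$-th iterates divided by the initial distance. The first step is a GD step, so $d_1\ge1-\tau$. Afterwards, $d_{k+1}\ge(1-\tau)d_k-2\tau$, that is,
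$$d_{k+1}+2\ge(1-\tau)(d_k+2).$$
Thus $d_\ell\ge\Phi-2>0$. So $\Psi$ has a Lipschitz inverse on its image, and preimages of null sets are null.

**An expanding cone.** At a strict saddle $x^\star$ with Hessian $H$,
$$M:=D\Psi(x^\star)=I-h\sum_{k<\ell}P_kH,$$
where $P_k$ is a product of $k$ matrices $I-h\nabla^2f_i(x^\star)$. Since $\|P_k-I\|\le(1+\tau)^{m-1}-1\le\frac12$, we can write
$$Mv=v-h\ell w,\qquad\text{where }\ \|w-g\|\le\tfrac12\|g\|\ \text{ and }\ g=Hv.$$
Using $h\ell L\le1$, we obtain
$$\langle v,Hv\rangle-\langle Mv,HMv\rangle\ge h\ell\big(2\langle g,w\rangle-\|w\|^2\big)\ge\tfrac34h\ell\|g\|^2,$$
$$\|Mv\|^2-\|v\|^2\le6h\ell\|g\|\|v\|.$$

Let $\lambda_0$ be the least modulus of a negative eigenvalue of $H$. Put $\omega=\lambda_0/576$ and
$$\mathcal E(v)=-\langle v,Hv\rangle-\omega\|v\|^2.$$
If $\mathcal E(v)\ge0$, then $\omega\|v\|^2\le\|g\|^2/\lambda_0$, so $6\omega\|v\|\le\|g\|/4$. Therefore
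$$\mathcal E(Mv)-\mathcal E(v)\ge\tfrac12h\|g\|^2\ge\tfrac12h\omega\lambda_0\|v\|^2 .$$
There are finitely many words, and their maps are $\mathcal C^1$. So there are a closed ball $U$ around $x^\star$ and $c'>0$ such that, for every word and all $x,x'\in U$ with $\mathcal E(x-x')\ge0$,
$$\mathcal E(\Psi x-\Psi x')\ge\mathcal E(x-x')+c'\|x-x'\|^2\ge(1+c'/L)\,\mathcal E(x-x').$$

**Conclusion.** Fix a sequence of words. If $x-x'$ is an eigenvector of $H$ with negative eigenvalue, then $\mathcal E(x-x')>0$. The two pivot sequences then cannot both stay in $U$, since $\mathcal E$ would grow without bound. The closed set of points whose pivots stay in $U$ thus meets every line in that direction at most once, and is null by Fubini's theorem.

Countably many interiors of such balls cover all strict saddles. A trajectory converging to a strict saddle has all its pivots in one of these balls from some epoch on. Its starting point therefore lies in a countable union of preimages of null sets. ∎

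### E.2 Failure when $\Phi<2$

Here $m\ge2$. Let $r_k=(1-\tau/2)^k$ and $0<L'<L$. Choose smooth functions $a_1,\dots,a_N:\mathbb R\to[-L',L']$, constant outside a compact set, such that:

- near $r_0=1$, we have $a_1=-L'$ and $a_i=L'$ for $i\ge2$;
- near $r_1,\dots,r_{m-1}$, all $a_i$ equal $L'$;
- near $0$, all $a_i$ equal $-L'$.

Let $\chi$ be smooth, equal to $u^2/2$ near $0$ and constant for large $|u|$, with $|\chi''|\le1$. Define
$$f_i(r,u)=\tfrac L4r^2+a_i(r)\,\eta^2\chi(u/\eta).$$
The Hessians have norm at most $\max\{L/2,L'\}+O(\eta)$, so **(H)** holds for small $\eta>0$. The sum is bounded below, and the origin is a strict saddle.

Start near $(1,0)$ and use the word $1,\dots,1$ of length $m$. The $a_i$ are locally constant at the points where gradients are evaluated, so each step multiplies $r$ by $1-\tau/2$. With $\bar a=L'(1-2/N)$, the second coordinate satisfies
$$u_1=(1-h\bar a)u_0,\qquad u_{k+1}=(1-hL')u_k-h(L'+\bar a)u_0\quad(k\geq1).$$
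Hence $u_m=J(L',N)\,u_0$, where $J$ is a polynomial in $L'$ with $J(0,N)=1$. As $L'\to L$ and $N\to\infty$, we have $J\to\Phi-2<0$. We can therefore fix $N$ and $L'\in(0,L)$ with $J=0$, and then choose $\eta$.

From every point in a neighbourhood of $(1,0)$, the first epoch now ends on the line $u=0$ with probability at least $N^{-m}/m$. This line is invariant, and on it SVRG is GD on $Lr^2/4$. The trajectory therefore converges to the strict saddle at the origin. ∎
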